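\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}
\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\allowdisplaybreaks

\begin{document}
\title{The Capacity of Anonymous Communications\\ with Coordinated Senders, Errors and Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver is joined to $K$ transmitters by separate noiseless links, and $T<K$ of the transmitters have a message to deliver. The transmitters know who these senders are. The receiver must recover the $T$ messages, in any order, without learning the set of senders. For $T=1$, with zero error and zero leakage, Sun showed that the capacity is $1/K$, and that schemes which are linear or achieve capacity need $K-1$ symbols of correlated randomness per message symbol. We show that this amount is needed by every such scheme, linear or not, at every rate, even if private randomness is free. For general $T$, with long messages and vanishing error and leakage, we show that the capacity is $1/(K-T+1)$ and that the least total randomness is $K-T$ symbols per delivered symbol, at every rate up to capacity. For long messages, with communication measured by expected length, we also determine the tradeoff among rate, total randomness, error probability and leakage. This tradeoff holds for every lower semicontinuous leakage measure that obeys data processing.
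\end{abstract}

\section{Introduction}
Encryption protects what a message says, but not the identity of its sender. The dining cryptographers network of Chaum \cite{Chaum} hides the sender against an observer with unlimited computing power. Every participant transmits a key, the keys sum to zero, and the sender adds its message to its key. Later protocols reduce the cost in various ways \cite{DO}, for instance by hiding the sender only within a smaller group \cite{ABH}.

The exact cost of anonymity was studied by Sun \cite{Sun}, for one sender among $K$ transmitters with parallel noiseless links to a receiver. The main theorem of \cite{Sun} says that the capacity is $1/K$, and that a capacity achieving scheme needs correlated randomness of size $\rho=1$ at each transmitter and $\eta=K-1$ in total, relative to the message size. Below capacity, \cite{Sun} sketches a proof that $\rho\ge1$, but obtains $\eta\ge K-1$ only for schemes that are linear or in which idle transmitters ignore their own messages. It leaves open whether the idle messages can replace part of the correlated randomness. The theorem also assumes a single sender, no errors and no leakage.

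In this work we answer the open question in the negative and remove these three assumptions. As in \cite{Sun}, the transmitters know who is sending. With $T$ senders, the goal is to hide the set $\theta$ of senders. This turns out to be cheaper than running the single sender scheme $T$ times. For example, let $K=3$ and $T=2$, with one-bit messages $W_1,W_2,W_3$ and independent uniform bits $a,b$. Give $a$ to Transmitters 1 and 2, and $b$ to Transmitters 2 and 3. The signals are as follows.
\begin{equation}
\begin{array}{c|c|c|c}
\theta & X_1 & X_2 & X_3\\ \hline
\{1,2\} & a+W_1 & (a,\ b+W_2) & b\\
\{1,3\} & a+W_1 & (a,\ b) & b+W_3\\
\{2,3\} & a & (a+W_2,\ b) & b+W_3
\end{array}
\end{equation}
In every row the four bits are independent and uniform. The sum of the first two is one desired message, and the sum of the last two is the other. Thus 4 transmitted bits and 2 random bits suffice, while two runs of the scheme of \cite{Sun} take 6 and 4.

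The example consists of two small dining cryptographers networks, on the sets $\{1,2\}$ and $\{2,3\}$. Our main technical result is that, for long messages, such sets can be found inside \emph{any} scheme. From its observation, the receiver can compute one set of transmitters for each decoded message. Except with small probability, if decoding is correct then each set contains the true sender, and the scheme has spent, to first order, at least as much communication and randomness as dining cryptographers networks on these sets would spend. This gives the capacity $1/(K-T+1)$ and the least randomness. It also gives the exact tradeoff of rate and total randomness against error probability and leakage.

Several earlier ideas are used or closely related. Total randomness $K-1$ is also optimal for secure summation \cite{ZS}, whose tradeoff with leakage about the inputs is found in \cite{CKY}. Those converses use the fact that the signals are determined by the inputs to the sum and the keys. That fact fails here, because idle messages are a free source of randomness. We use instead the argument by which dual total correlation bounds common information from below (see \cite[Prop.~4.7]{CMKZ}), and then carry it out pointwise, in the manner of the information spectrum method \cite{Han}. Hiding an index in a random subset is optimal for single-server weakly private information retrieval \cite{Lin}, and the rate--leakage curve in our Corollary \ref{cor:leak} coincides with the curve found there for that problem. Finally, the overlapping windows in our scheme, and their minimal total size $T(K-T+1)$, are familiar from sparse crossbar concentrators \cite{NM,OH}. What we add is that no coding scheme can improve on such switching.

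{\it Notation: We write $[m:n]=\{m,\dots,n\}$ and $X_A=(X_i)_{i\in A}$. The tuple $X_{\bar i}$ consists of all components except the $i$-th. The indicator of an event is $1(\cdot)$. Logarithms and entropies are to base $p$. For discrete random variables $U,B$, the random variable $P(U|B)$ is the conditional probability mass function of $U$ given $B$, evaluated at the realized pair; $P(U)$ is defined likewise.}

\section{Problem Statement}\label{sec:model}
Fix a prime $p$ and integers $1\le T\le K-1$. Transmitter $i\in[1:K]$ holds a message $W_i$ that is uniform on $\F_p^L$, a correlated random variable (key) $Z_i$ with a finite alphabet, and private randomness $\Omega_i$, which is not charged. We call an element of $\F_p^L$ a \emph{block} and put $Z=(Z_1,\dots,Z_K)$. The set of senders $\theta$ is uniform over the $T$-subsets of $[1:K]$, and
\begin{equation}
\theta,\ Z,\ W_1,\dots,W_K,\ \Omega_1,\dots,\Omega_K\ \mbox{ are mutually independent.}\label{ind}
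\end{equation}
Transmitter $i$ sends
\begin{equation}
X_i=f_i(\theta,W_i,Z_i,\Omega_i).\label{enc}
\end{equation}
The signal $X_i$ lies in a finite prefix-free set of strings over $\F_p$, and $\ell(X_i)$ is its length. Signals of a fixed length are a special case. The receiver observes $Y=(X_1,\dots,X_K)$ and outputs $T$ blocks,
\begin{equation}
M=(M_1,\dots,M_T)=g(Y).\label{dec}
\end{equation}

An \emph{assignment} is an injective map $\sigma:[1:T]\to[1:K]$. Let $\mathcal C_\sigma$ be the event that $\theta$ is the image of $\sigma$ and $M_j=W_{\sigma(j)}$ for all $j$. Decoding is correct on $\mathcal C=\bigcup_\sigma\mathcal C_\sigma$, and the error probability is $P_e=1-\Pr(\mathcal C)$. The order of the outputs may therefore depend on anything, including the keys and the messages. A scheme is \emph{perfect} if $P_e=0$ and $Y$ is independent of $\theta$. The schemes of \cite{Sun} are the perfect schemes with $T=1$, fixed lengths and no private randomness.

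A \emph{leakage measure} $\Lambda$ assigns a value in $[0,\infty]$ to each channel from $\theta$ to a finite alphabet. We require that further (possibly random) processing of the output does not increase $\Lambda$, and that $\Lambda$ is lower semicontinuous for each fixed output alphabet. The leakage of a scheme is $\Lambda(P_{Y|\theta})$. Examples are $I(\theta;Y)$, maximal leakage \cite{IWK}, the largest total variation distance between two rows of the channel, and the largest log-likelihood ratio between two rows (differential privacy). Except in Theorem \ref{thm:region}, leakage means $I(\theta;Y)$.

The rate, the individual randomness size and the total randomness size of a scheme are, respectively,
\begin{equation}
\frac{TL}{\sum_{i=1}^K\E\,\ell(X_i)},\qquad \frac1K\sum_{i=1}^K\frac{H(Z_i)}{TL},\qquad \frac{H(Z)}{TL}.
\end{equation}
A tuple $(R,\rho,\eta,\epsilon,\delta)$ of nonnegative numbers is \emph{achievable} if there is a sequence of schemes with $L\to\infty$ along which the rate has limit inferior at least $R$, and the two randomness sizes, $P_e$ and the leakage have limits superior at most $\rho,\eta,\epsilon$ and $\delta$. An omitted coordinate is unconstrained. The capacity $C$ is the supremum of the rates achievable with $\epsilon=\delta=0$.

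\section{Capacity of Anonymous Communications with $T$ Senders}
Our first result is the following.

\begin{theorem}\label{thm:main}
With $\epsilon=\delta=0$, the triple $(R,\rho,\eta)$ is achievable if and only if
\begin{equation}
R\le\frac1{K-T+1},\qquad \rho\ge\frac{K-T+1}{K},\qquad \eta\ge K-T.\label{box}
\end{equation}
In particular $C=1/(K-T+1)$. For every $L$, a perfect linear scheme with fixed lengths meets all three bounds. Moreover, when $T=1$, every perfect scheme, of any message length and any rate, satisfies
\begin{equation}
H(Z_A)\ge\min(|A|,K-1)\,L\qquad\mbox{for all }A\subseteq[1:K].\label{subsets}
\end{equation}
\end{theorem}

The three constraints in (\ref{box}) do not interact, so giving up rate never saves randomness. The case $A=[1:K]$ of (\ref{subsets}) settles the question in \cite{Sun}.

To describe what happens with errors and leakage, define a \emph{pattern} to be a tuple $G=(D_1,\dots,D_T)$ of subsets of $[1:K]$. We think of $D_j$ as the anonymity set of the $j$-th output. The pattern \emph{supports} a $T$-set $\vartheta$ if some assignment $\sigma$ with image $\vartheta$ has $\sigma(j)\in D_j$ for all $j$. Put
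\begin{equation}
|G|=\sum_{j=1}^T|D_j|,\qquad d_i(G)=|\{j:i\in D_j\}|,\qquad r_A(G)=\sum_{j=1}^T\min\big(|A\cap D_j|,\,|D_j|-1\big).
\end{equation}

\begin{theorem}\label{thm:region}
Let $\Lambda$ be any leakage measure. The tuple $(R,\eta,\epsilon,\delta)$ is achievable if and only if there is a channel $Q$ from $\theta$ to pairs $(G,c)$, where $G$ is a pattern and $c\in\{0,1\}$, such that $G$ supports $\theta$ whenever $c=1$, and
\begin{gather}
Q(c=0)\le\epsilon,\qquad \Lambda(Q_{G|\theta})\le\delta,\qquad R\cdot\E_Q|G|\le T,\label{reg1}\\
\sum_{s\ge1}\max_{\vartheta}Q\big(c=1,\ |G|\ge T+s\ \big|\ \theta=\vartheta\big)\le T\eta.\label{reg2}
\end{gather}
\end{theorem}

The alphabets of $Q$ depend only on $K$ and $T$, so this is a finite dimensional description. For one sender we solve two cases explicitly. The first also includes the individual randomness.

\begin{corollary}[Leakage]\label{cor:leak}
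Let $T=1$ and $\epsilon=0$. Then $(R,\rho,\eta,\delta)$ is achievable if and only if some random variable $S$ with values in $[1:K]$ satisfies
\begin{equation}
R\le\frac1{\E S},\qquad\rho\ge\Pr(S\ge2),\qquad\eta\ge\E S-1,\qquad\delta\ge\E\log\frac KS.
\end{equation}
\end{corollary}

\begin{corollary}[Errors]\label{cor:err}
Let $T=1$, $\delta=0$ and $0\le\epsilon<1$. Let $\phi$ be the piecewise linear function on $[0,K]$ that interpolates the values $\phi(s)=s(s-1)$ at the integers. Then $(R,\eta)$ is achievable if and only if
\begin{equation}
R\le\frac1{K(1-\epsilon)},\qquad\eta\ge\frac{\phi(K(1-\epsilon))}{K}.
\end{equation}
\end{corollary}

Thus the randomness grows roughly quadratically in the success probability. For even $K$ and $\epsilon=1/2$ it is $(K-2)/4$, whereas using the perfect scheme half of the time costs $(K-1)/2$.

The converses for long messages come from the next theorem. It makes no assumption on the rate, the error probability or the leakage.

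\begin{theorem}\label{thm:structure}
There is a constant $\kappa\ge1$, depending only on $K$ and $T$, with the following property. For every scheme and every $t\ge1$, there are a pattern $G=(D_1,\dots,D_T)$ that is a function of $Y$, and an event $\mathcal E$ with $\Pr(\mathcal E)\ge1-\kappa p^{-t}$, such that
\begin{enumerate}
\item[(i)] on $\mathcal E$, $\ \ell(X_i)\ge d_i(G)L-\kappa t$ for all $i$;
\item[(ii)] for every assignment $\sigma$, on $\mathcal E\cap\mathcal C_\sigma$, $\ \sigma(j)\in D_j$ for all $j$;
\item[(iii)] on $\mathcal E\cap\mathcal C$, $\ -\log P(Z_A)\ge r_A(G)L-\kappa t$ for all $A\subseteq[1:K]$.
\end{enumerate}
\end{theorem}

When the size of the key alphabet is limited, rather than its entropy, Theorem \ref{thm:structure} gives a strong converse.

\begin{corollary}[Strong converse]\label{cor:strong}
Let $T=1$, $s\in[1:K-1]$, $\gamma>0$ and $L\ge4\kappa/\gamma$. Suppose that $Z$ takes at most $p^{(s-\gamma)L}$ values. Then, whatever the rate, the receiver can compute a list of at most $s$ transmitters that contains the sender with probability at least $1-P_e-(\kappa+1)p^{-\gamma L/(4\kappa)}$.
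\end{corollary}

The schemes are given in Section \ref{sec:ach}. Section \ref{sec:one} proves (\ref{subsets}), which shows the converse idea in its simplest form. Section \ref{sec:structure} proves Theorem \ref{thm:structure}, and Section \ref{sec:con} deduces the remaining converses. The corollaries are proved in Section \ref{sec:cor}.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:region}: Achievability}\label{sec:ach}
Both schemes run one dining cryptographers network on each set of a pattern. Suppose that $G$ supports $\theta$, and let $\sigma$ be an assignment that shows this, chosen by a fixed rule. Independently for each $j$, let the blocks $(z_{i,j})_{i\in D_j}$ be uniform subject to $\sum_{i\in D_j}z_{i,j}=0$. Altogether they are generated from $|G|-T$ independent uniform blocks. For each $j$ with $i\in D_j$, Transmitter $i$ sends
\begin{equation}
X_{i,j}=z_{i,j}+1(\sigma(j)=i)\,W_i,\label{dc}
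\end{equation}
and the receiver outputs $M_j=\sum_{i\in D_j}X_{i,j}=W_{\sigma(j)}$.

For each $j$, (\ref{dc}) is a bijection from the pairs consisting of a zero-sum vector and a message onto $(\F_p^L)^{D_j}$. Different values of $j$ use independent keys and different messages. Therefore
\begin{equation}
\mbox{given $\theta$ and $G$, the $|G|$ transmitted blocks are independent and uniform.}\label{unif}
\end{equation}

\subsection{The scheme for Theorem \ref{thm:main}}
Use the fixed pattern $D_j=[j:j+K-T]$. The $j$-th smallest element of any $T$-set lies in $D_j$, so we let $\sigma(j)$ be the $j$-th smallest sender. Put $Z_i=(z_{i,j})_{j:\,i\in D_j}$. By (\ref{unif}) the scheme is perfect. Since $|D_j|=K-T+1\ge2$,
\begin{equation}
\sum_i\ell(X_i)=\sum_iH(Z_i)=T(K-T+1)L,\qquad H(Z)=T(K-T)L.
\end{equation}
These values meet (\ref{box}) with equality.

{\it Remark (Coordination): In this scheme an idle transmitter needs no further information about $\theta$, and a sender needs only its rank among the senders. For $T=1$ it is the scheme of \cite{Sun}, which meets all the bounds (\ref{subsets}) with equality.}

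\subsection{The scheme for Theorem \ref{thm:region}}
Let $Q$ be as in the theorem. The keys are distributed before $\theta$ is known, so we couple the rows of $Q$ in such a way that they need long keys at the same time.

For each $\vartheta$, list the pairs $(G,c)$ in non-increasing order of $c\,(|G|-T)$, and cut $[0,1)$ into consecutive intervals of lengths $Q(G,c|\vartheta)$ in that order. Draw a single uniform point of $[0,1)$, and let $(G_\vartheta,c_\vartheta)$ be the pair whose interval contains it. The collection $\Gamma=(G_\vartheta,c_\vartheta)_\vartheta$ has a finite alphabet that does not depend on $L$. Let $n=\max_\vartheta c_\vartheta(|G_\vartheta|-T)$. For $s\ge1$, the events $\{c_\vartheta(|G_\vartheta|-T)\ge s\}$ correspond to initial segments of $[0,1)$, so they are nested. Hence
\begin{equation}
\E\,n=\sum_{s\ge1}\Pr(n\ge s)=\sum_{s\ge1}\max_\vartheta Q(c=1,|G|\ge T+s\,|\,\vartheta)\overset{(\ref{reg2})}{\le}T\eta.
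\end{equation}
Give every transmitter the same key, consisting of $\Gamma$ and $n$ independent uniform blocks. Then $H(Z)\le T\eta L+O(1)$.

Once $\theta$ is known, let $(G,c)=(G_\theta,c_\theta)$. Transmitter $i$ sends a header of fixed length that describes $G$, followed by $d_i(G)$ blocks. These signals are prefix-free. If $c=1$, the blocks are given by (\ref{dc}), using the first $|G|-T$ key blocks. If $c=0$, they are uniform blocks drawn from private randomness. The receiver adds the blocks belonging to each $D_j$.

We have $P_e\le Q(c=0)$, and the expected total length is $L\,\E_Q|G|+O(1)$. For both values of $c$, the blocks are independent and uniform given $(\theta,\Gamma)$. So $Y$ is obtained from $G$ through a channel that does not depend on $\theta$, and the leakage is at most $\Lambda(Q_{G|\theta})$. By (\ref{reg1}), letting $L\to\infty$ achieves $(R,\eta,\epsilon,\delta)$.

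\section{Proof of Theorem \ref{thm:main}: Converse on Randomness for Perfect Schemes with One Sender}\label{sec:one}
Consider a perfect scheme with $T=1$, and write $H_k$ for entropy given $\theta=\{k\}$. The law of $(Y,M)$ is the same for all $k$. Hence, for all $i$ and $k$,
\begin{equation}
H_k(M|X_{\bar i})=H_i(M|X_{\bar i})=H_i(W_i|X_{\bar i})\overset{(\ref{ind})(\ref{enc})}{=}L.\label{pivot}
\end{equation}
In words, the message stays completely hidden if any one signal is missing.

Now let $i\ne k$. Given $\theta=\{k\}$, the pair $(W_i,\Omega_i)$ is independent of $(Z_i,X_{\bar i},W_k)$, and $M=W_k$. Therefore
\begin{eqnarray}
H_k(X_i|Z_i)&\overset{(\ref{enc})}{=}&H_k(X_i|Z_i,X_{\bar i},M)\\
&\le&H_k(X_i|X_{\bar i},M)\\
&\overset{(\ref{dec})}{=}&H_k(X_i|X_{\bar i})-H_k(M|X_{\bar i})\\
&\overset{(\ref{pivot})}{=}&H_k(X_i|X_{\bar i})-L.\label{gap}
\end{eqnarray}
For a proper subset $A$ of $[1:K]$, choose $k\notin A$. Since $Z$ is independent of $\theta$,
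\begin{eqnarray}
H(Z_A)&\ge&H_k(X_A)-H_k(X_A|Z_A)\\
&\ge&\sum_{i\in A}\big[H_k(X_i|X_{\bar i})-H_k(X_i|Z_i)\big]\label{dtc}\\
&\overset{(\ref{gap})}{\ge}&|A|\,L,
\end{eqnarray}
where (\ref{dtc}) uses the chain rule and the fact that conditioning reduces entropy. Finally, $H(Z)\ge H(Z_{[1:K-1]})\ge(K-1)L$. This proves (\ref{subsets}).

{\it Remark: The proof in \cite{Sun} shows that at capacity the idle signals are functions of the keys. Below capacity this can be false. Inequality (\ref{gap}) replaces it: however large $H_k(X_i|Z_i)$ is, the entropy $H_k(X_i|X_{\bar i})$ exceeds it by at least $L$.}

\section{Proof of Theorem \ref{thm:structure}: The Anonymity Sets of an Arbitrary Scheme}\label{sec:structure}
With leakage, the transmitters for which (\ref{pivot}) holds can change from one received signal to another. With several senders, so can the output that a transmitter affects. We therefore work with probabilities instead of entropies. All probabilities in this section refer to the full joint law, with $\theta$ uniform. A conditional mass function given a value of probability zero is taken to be identically zero.

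Put $q=p^L$ and $\lambda=p^t$, and define
\begin{equation}
\pi_{ij}=P(M_j\,|\,X_{\bar i},M_{\bar j}),\qquad D_j=\{i:\pi_{ij}\le\lambda/q\}.\label{defD}
\end{equation}
So $i\in D_j$ when the $j$-th output is nearly unpredictable without the signal of Transmitter $i$. By (\ref{dec}), $G=(D_1,\dots,D_T)$ is a function of $Y$. Write $d_i=d_i(G)$.

Let $V_A=(\theta,Z_A,W_{A\cap\theta})$ and $V_i=V_{\{i\}}$. Given $\theta=\vartheta$, put $N_i=\Omega_i$ for $i\in\vartheta$ and $N_i=(W_i,\Omega_i)$ for $i\notin\vartheta$. Then $X_i$ is a function of $(V_i,N_i)$, and the $N_i$ are independent of one another and of $(Z,W_\vartheta)$. It follows that
\begin{equation}
P(X_i\,|\,X_{\bar i},\theta,Z,W_\theta)=P(X_i|V_i),\qquad P(X_A|V_A)=\prod_{i\in A}P(X_i|V_i).\label{prod}
\end{equation}

\subsection{The event $\mathcal E$}
We use the following standard bound.

\begin{lemma}\label{lem:markov}
Let $U,B$ be discrete random variables, and let $\mu(u|b)\ge0$ satisfy $\sum_u\mu(u|b)\le1$ for every $b$. Then $\Pr\big(\mu(U|B)>\lambda P(U|B)\big)\le1/\lambda$.
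\end{lemma}
{\it Proof:} The ratio $\mu(U|B)/P(U|B)$ has expectation at most $\sum_{b}\Pr(B=b)\sum_u\mu(u|b)\le1$. Apply Markov's inequality.\hfill\QED

\medskip
Let $\mathcal E$ be the event that all the conditions (\ref{e1})--(\ref{e6}) below hold. The first three are required for all $i$, $j$ and $A\subseteq[1:K]$:
\begin{eqnarray}
P(M_j\,|\,X_{\bar i},M_{[1:j-1]})&\le&\lambda\,\pi_{ij},\label{e1}\\
P(X_i\,|\,X_{A\cap[1:i-1]})&\le&\lambda\,P(X_i|X_{\bar i}),\label{e2}\\
p^{-\ell(X_i)}&\le&\lambda\,P(X_i|X_{\bar i}).\label{e3}
\end{eqnarray}
The other three are implications. For each fixed assignment $\sigma$, \emph{if $\mathcal C_\sigma$ occurs}, then
\begin{align}
\pi_{\sigma(j)j}&\le\lambda/q&&\mbox{for all }j,\label{e4}\\
P(X_i\,|\,X_{\bar i},M)&\le\lambda\,P(X_i|V_i)&&\mbox{for all }i,\label{e5}\\
P\big(W_{\sigma(j)}\,\big|\,X_A,W_{A\cap\sigma([1:j-1])}\big)&\le\lambda\,\pi_{kj}&&\mbox{for all }A,\ j\mbox{ and }k\notin A.\label{e6}
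\end{align}

\begin{lemma}\label{lem:event}
For each fixed choice of the indices, each of the conditions (\ref{e1})--(\ref{e6}) fails with probability at most $1/\lambda$.
\end{lemma}
{\it Proof:} Every case is an instance of Lemma \ref{lem:markov}.

For (\ref{e1}), take $U=M_j$ and $B=(X_{\bar i},M_{\bar j})$. For (\ref{e2}) and (\ref{e3}), take $U=X_i$ and $B=X_{\bar i}$. In these three cases $\mu$ is the left side. In (\ref{e3}) it sums to at most 1 by Kraft's inequality.

For (\ref{e4}), let $i=\sigma(j)$, $U=W_i$ and $B=(X_{\bar i},W_{\bar i})$. By (\ref{ind}) and (\ref{enc}), $P(U|B)=1/q$. Take
\[
\mu(w|B)=P_{M_j|X_{\bar i},M_{\bar j}}\big(w\,\big|\,X_{\bar i},(W_{\sigma(l)})_{l\ne j}\big).
\]
On $\mathcal C_\sigma$ we have $\mu(U|B)=\pi_{ij}$.

For (\ref{e5}), let $U=X_i$ and $B=(X_{\bar i},\theta,Z,W_\theta)$. By (\ref{prod}), $P(U|B)=P(X_i|V_i)$. Take
\[
\mu(x|B)=P_{X_i|X_{\bar i},M}\big(x\,\big|\,X_{\bar i},(W_{\sigma(l)})_{l\in[1:T]}\big)
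\]
when $\theta$ is the image of $\sigma$, and $\mu=0$ otherwise. On $\mathcal C_\sigma$ we have $\mu(U|B)=P(X_i|X_{\bar i},M)$.

For (\ref{e6}), let $U=M_j$ and $B=(X_{\bar k},M_{\bar j})$, so that $P(U|B)=\pi_{kj}$. For $b=(x_{\bar k},m_{\bar j})$ take
\[
\mu(w|b)=\Pr\big(W_{\sigma(j)}=w\ \big|\ X_A=x_A,\ W_{\sigma(l)}=m_l\mbox{ for all $l<j$ with $\sigma(l)\in A$}\big).
\]
This depends only on $w$ and $b$, because $k\notin A$. On $\mathcal C_\sigma$, $\mu(U|B)$ is the left side of (\ref{e6}).\hfill\QED

\medskip
The number of conditions depends only on $K$ and $T$. Let $\kappa$ be the larger of this number and $2K(T+1)+2T+K$. The union bound gives $\Pr(\mathcal E)\ge1-\kappa p^{-t}$.

\subsection{Proof of (i) and (ii)}
Part (ii) follows from (\ref{e4}) and (\ref{defD}). For part (i), on $\mathcal E$ we have
\begin{equation}
P(M|X_{\bar i})=\prod_{j=1}^TP(M_j|X_{\bar i},M_{[1:j-1]})\overset{(\ref{e1})(\ref{defD})}{\le}(\lambda^2/q)^{d_i},\label{hidden}
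\end{equation}
where the factors with $i\notin D_j$ are bounded by 1. Since $M$ is a function of $(X_i,X_{\bar i})$,
\begin{equation}
P(X_i|X_{\bar i})=P(M|X_{\bar i})\,P(X_i|X_{\bar i},M).\label{split}
\end{equation}
Combining (\ref{e3}), (\ref{split}) and (\ref{hidden}) gives $p^{-\ell(X_i)}\le\lambda(\lambda^2/q)^{d_i}$. Hence $\ell(X_i)\ge d_iL-(2T+1)t$.

\subsection{Proof of (iii)}
Fix $A$ and $\sigma$, and work on $\mathcal E\cap\mathcal C_\sigma$. We first show that $V_A$ says a great deal about $X_A$:
\begin{eqnarray}
P(X_A)&\overset{(\ref{e2})}{\le}&\prod_{i\in A}\lambda\,P(X_i|X_{\bar i})\\
&\overset{(\ref{split})(\ref{hidden})(\ref{e5})}{\le}&\prod_{i\in A}\lambda^2(\lambda^2/q)^{d_i}\,P(X_i|V_i)\\
&\overset{(\ref{prod})}{\le}&\lambda^{2K(T+1)}\,q^{-\sum_j|A\cap D_j|}\,P(X_A|V_A).\label{info}
\end{eqnarray}
The last step also uses $\sum_{i\in A}d_i=\sum_j|A\cap D_j|$.

Part of this information could come from the messages in $V_A$ rather than from the keys. However, $X_A$ hides every message whose anonymity set is not contained in $A$. Precisely, let
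\[
J=\{j:\sigma(j)\in A,\ D_j\not\subseteq A\}.
\]
The realized value of $V_A$ specifies $W_{\sigma(j)}$ for all $j$ with $\sigma(j)\in A$, so
\begin{eqnarray}
P(V_A|X_A)&\le&\prod_{j:\,\sigma(j)\in A}P\big(W_{\sigma(j)}\,\big|\,X_A,W_{A\cap\sigma([1:j-1])}\big)\\
&\overset{(\ref{e6})(\ref{defD})}{\le}&(\lambda^2/q)^{|J|}.\label{post}
\end{eqnarray}
Here, for $j\in J$, we applied (\ref{e6}) with some $k\in D_j\setminus A$, and we bounded the other factors by 1.

By (\ref{ind}), $P(V_A)=\binom KT^{-1}q^{-|A\cap\theta|}P(Z_A)$. Bayes' rule now gives
\begin{eqnarray}
P(Z_A)&=&\binom KT q^{|A\cap\theta|}\,P(V_A|X_A)\,\frac{P(X_A)}{P(X_A|V_A)}\\
&\overset{(\ref{info})(\ref{post})}{\le}&\binom KT\lambda^{2K(T+1)+2T}\,q^{\,|A\cap\theta|-|J|-\sum_j|A\cap D_j|}.\label{bayes}
\end{eqnarray}
By (ii), $D_j\subseteq A$ implies $\sigma(j)\in A$. So $|A\cap\theta|-|J|$ is the number of $j$ with $D_j\subseteq A$. Also,
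\[
|A\cap D_j|-1(D_j\subseteq A)=\min(|A\cap D_j|,|D_j|-1).
\]
The exponent of $q$ in (\ref{bayes}) is therefore $-r_A(G)$. Since $\binom KT\le2^K\le\lambda^K$, we obtain $P(Z_A)\le\lambda^\kappa q^{-r_A(G)}$, which is (iii). This completes the proof of Theorem \ref{thm:structure}.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:region}: Converse on Rate and Randomness}\label{sec:con}
Take a sequence of schemes that achieves the given tuple. Apply Theorem \ref{thm:structure} to each with $t=\sqrt L$, and put $c=1(\mathcal E\cap\mathcal C)$. Let $Q_L$ be the conditional law of $(G,c)$ given $\theta$. These channels have fixed finite alphabets, so we may pass to a subsequence along which $Q_L$ converges to a channel $Q$.

\begin{lemma}\label{lem:limit}
Under $Q$, the pattern $G$ supports $\theta$ whenever $c=1$, and (\ref{reg1}) holds. Moreover, along the subsequence, for every $A\subseteq[1:K]$,
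\begin{equation}
\liminf\frac{H(Z_A)}L\ge\sum_{s\ge1}\max_\vartheta Q\big(c=1,\ r_A(G)\ge s\ \big|\ \vartheta\big)\ge\E_Q[c\,r_A(G)].\label{keys}
\end{equation}
\end{lemma}
{\it Proof:} The support property holds for each $Q_L$ by (ii), and hence for $Q$. Next, $Q_L(c=0)\le P_e+\kappa p^{-\sqrt L}$, so $Q(c=0)\le\epsilon$. Since $G$ is a function of $Y$, data processing and lower semicontinuity give $\Lambda(Q_{G|\theta})\le\delta$. By (i) and $|G|\le KT$,
\begin{equation}
\sum_i\E\,\ell(X_i)\ge L\,\E\big[|G|\,1(\mathcal E)\big]-K\kappa\sqrt L=L\,\E_Q|G|-o(L).
\end{equation}
Hence $R\cdot\E_Q|G|\le T$.

For (\ref{keys}), let $\xi=(-\log P(Z_A)+\kappa\sqrt L)/L$. This variable is nonnegative and independent of $\theta$. By (iii), $c=1$ implies $\xi\ge r_A(G)$. So for every $\vartheta$ and $s$,
\begin{equation}
Q_L(c=1,\,r_A(G)\ge s\,|\,\vartheta)\le\Pr(\xi\ge s\,|\,\theta=\vartheta)=\Pr(\xi\ge s).
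\end{equation}
Maximize over $\vartheta$ and sum over $s\in[1:KT]$; the left side vanishes for larger $s$. The sum is at most $\E\,\xi=H(Z_A)/L+\kappa/\sqrt L$, and the first inequality in (\ref{keys}) follows in the limit. The second holds because a maximum is at least an average.\hfill\QED

\subsection{Converse for Theorem \ref{thm:region}}
Lemma \ref{lem:limit} gives every condition except (\ref{reg2}). That condition is (\ref{keys}) with $A=[1:K]$, because $r_{[1:K]}(G)=|G|-T$.

\subsection{Converse for Theorem \ref{thm:main}}
Now $\epsilon=\delta=0$ and leakage is mutual information. Under $Q$, therefore, $c=1$ almost surely and $G$ is independent of $\theta$. So every pattern of positive probability supports \emph{every} $T$-set. If some $D_j$ had at most $K-T$ elements, a $T$-set disjoint from $D_j$ would not be supported. Hence, almost surely,
\begin{equation}
|D_j|\ge K-T+1\ge2\ \mbox{ for all }j,\qquad|G|\ge T(K-T+1).
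\end{equation}
By (\ref{reg1}), $R\le1/(K-T+1)$. By (\ref{keys}) with $A=[1:K]$, $T\eta\ge\E_Q|G|-T\ge T(K-T)$. Finally, $|D_j|\ge2$ gives $r_{\{i\}}(G)=d_i(G)$. Summing (\ref{keys}) over the singletons yields $KT\rho\ge\E_Q|G|\ge T(K-T+1)$. This proves (\ref{box}).

{\it Remark (Linking outputs to senders): The optimal scheme hides the set of senders completely, but the receiver knows that output $j$ came from the window $D_j$. Suppose that we also require $H(\sigma(j)|Y)\to\log K$ for every $j$, where $\sigma$ is a true assignment (arbitrary when decoding fails). By (ii), $\sigma(j)\in D_j$ with probability tending to 1, so this forces $D_j=[1:K]$ under $Q$. Lemma \ref{lem:limit} then gives $R\le1/K$, $\rho\ge1$ and $\eta\ge K-1$. These values are achieved by (\ref{dc}) with all $D_j=[1:K]$ and a shared uniformly random ordering of the senders.}

\section{Proof of the Corollaries}\label{sec:cor}
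Here $T=1$. A pattern is a single set $D$, and we identify $\theta$ with its only element.

\subsection{Proof of Corollary \ref{cor:leak}}
For the converse, take $Q$ from Lemma \ref{lem:limit} and put $S=|D|$. Almost surely $c=1$ and $\theta\in D$. The bounds on $R$ and $\eta$ follow from (\ref{reg1}) and (\ref{keys}), and
\[
\delta\ge I(\theta;D)=\log K-H(\theta|D)\ge\E\log(K/S).
\]
When $\theta=i$ we have $r_{\{i\}}(D)=1(S\ge2)$. So (\ref{keys}) gives $\liminf H(Z_i)/L\ge Q(S\ge2\,|\,\theta=i)$. Averaging over $i$ gives $\rho\ge\Pr(S\ge2)$.

For achievability, one key block per transmitter has to serve every possible anonymity set. We use polynomial keys, as in Shamir's secret sharing \cite{Shamir}. Identify the blocks with the field of order $q=p^L\ge K$, and fix distinct field elements $\alpha_1,\dots,\alpha_K$. Let $\Gamma$ consist of $S$ and, for each $k$, a uniformly random $S$-subset $D^{(k)}$ that contains $k$. Given $\Gamma$, let $h$ be a uniformly random polynomial of degree at most $S-2$, with $h=0$ if $S=1$. Put $Z_i=(\Gamma,h(\alpha_i))$. Then
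\begin{equation}
H(Z_i)=L\Pr(S\ge2)+O(1),\qquad H(Z)\le L(\E S-1)+O(1).
\end{equation}

Let $D=D^{(\theta)}$. Each transmitter $i\in D$ computes
\[
z_{i,1}=h(\alpha_i)\prod_{k\in D\setminus\{i\}}(\alpha_i-\alpha_k)^{-1}.
\]
By Lagrange interpolation, $\sum_{i\in D}z_{i,1}$ is the coefficient of degree $S-1$ of $h$, which is zero. The linear map $h\mapsto(z_{i,1})_{i\in D}$ is injective, so by counting dimensions it is a bijection onto the zero-sum vectors. The transmitters announce $D$ in a header and use (\ref{dc}). There are no errors, and the expected total length is $L\,\E S+O(1)$. Given $D$, the sender is uniform on $D$. Hence (\ref{unif}) gives $I(\theta;Y)=I(\theta;D)=\E\log(K/S)$.

\subsection{Proof of Corollary \ref{cor:err}}
Let $Q$ be as in Theorem \ref{thm:region}. Since $\delta=0$, the set $D$ is independent of $\theta$. As $c=1$ implies $\theta\in D$,
\[
w_s:=Q(c=1,|D|=s)\le\frac sK\,Q(|D|=s).
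\]
So there is a random variable $S$ on $[0:K]$ with $\Pr(S=s)=Kw_s/s$ for $s\ge1$. It satisfies $\E_Q|D|\ge\E S=K\,Q(c=1)\ge K(1-\epsilon)$, which gives the bound on $R$. The function $\phi$ is convex and non-decreasing, so
\begin{equation}
\eta\overset{(\ref{reg2})}{\ge}\sum_{s\ge1}w_s(s-1)=\frac{\E\,\phi(S)}K\ge\frac{\phi(K(1-\epsilon))}K.
\end{equation}

For achievability, let $S$ have mean $K(1-\epsilon)$ and take only the values obtained by rounding this number down or up. Let $D$ be a uniformly random $S$-subset, independent of $\theta$, and put $c=1(\theta\in D)$. Then $Q(c=1,|D|=s\,|\,\vartheta)=\Pr(S=s)\,s/K$ for every $\vartheta$. So $Q(c=0)=\epsilon$, the leakage is zero, and all the inequalities above hold with equality.

\subsection{Proof of Corollary \ref{cor:strong}}
Apply Theorem \ref{thm:structure} with $t=\gamma L/(4\kappa)$. The receiver outputs $D$ if $|D|\le s$, and the empty list otherwise. Since $Z$ takes at most $p^{(s-\gamma)L}$ values, the event $-\log P(Z)>(s-\gamma/2)L$ has probability at most $p^{-\gamma L/2}\le p^{-t}$. Outside this event, on $\mathcal E\cap\mathcal C$, part (ii) gives $\theta\in D$ and part (iii) gives $|D|-1\le s-\gamma/4$. As $|D|$ is an integer, $|D|\le s$. The union bound finishes the proof.

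{\it Remark: The threshold is sharp. With $S=s+1$, the key in the proof of Corollary \ref{cor:leak} takes $p^{sL+O(1)}$ values and leaves the sender uniformly distributed over $s+1$ candidates.}

\section{Conclusion}
For one sender, every perfect scheme needs $K-1$ symbols of correlated randomness per message symbol, whatever its rate. For $T$ coordinated senders and long messages, the capacity is $1/(K-T+1)$ and the least total randomness is $K-T$. When errors and leakage are allowed, dining cryptographers networks on random anonymity sets remain optimal in rate and total randomness. Our converses also apply when each transmitter knows only whether it is itself a sender, but our schemes for several senders, errors or leakage use more knowledge than that. The exact limits under this restriction are not determined here, nor is the least individual randomness in the full generality of Theorem \ref{thm:region}.

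\begin{thebibliography}{99}
\bibitem{Chaum} D. Chaum, ``The dining cryptographers problem: Unconditional sender and recipient untraceability,'' \emph{Journal of Cryptology}, vol. 1, no. 1, pp. 65--75, 1988.
\bibitem{DO} S. Dolev and R. Ostrovsky, ``Xor-trees for efficient anonymous multicast and reception,'' \emph{ACM Transactions on Information and System Security}, vol. 3, no. 2, pp. 63--84, 2000.
\bibitem{ABH} L. von Ahn, A. Bortz, and N. J. Hopper, ``$k$-anonymous message transmission,'' in \emph{Proc. ACM Conference on Computer and Communications Security}, 2003.
\bibitem{Sun} H. Sun, ``The capacity of anonymous communications,'' arXiv:1804.01497, 2018.
\bibitem{ZS} Y. Zhao and H. Sun, ``Secure summation: Capacity region, groupwise key, and feasibility,'' \emph{IEEE Transactions on Information Theory}, 2024.
\bibitem{CKY} R. A. Chou, J. Kliewer, and A. Yener, ``Private sum computation: Trade-offs between communication, randomness, and privacy,'' arXiv:2602.06238, 2026.
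\bibitem{CMKZ} C. Chan, M. Mukherjee, N. Kashyap, and Q. Zhou, ``On the optimality of secret key agreement via omniscience,'' arXiv:1702.07429, 2017.
\bibitem{Han} T. S. Han, \emph{Information-Spectrum Methods in Information Theory}. Springer, 2003.
\bibitem{Lin} H.-Y. Lin, S. Kumar, E. Rosnes, A. Graell i Amat, and E. Yaakobi, ``The capacity of single-server weakly-private information retrieval,'' arXiv:2001.08727, 2020.
\bibitem{NM} S. Nakamura and G. M. Masson, ``Lower bounds on crosspoints in concentrators,'' \emph{IEEE Transactions on Computers}, 1982.
\bibitem{OH} A. Y. Oru\c{c} and H. M. Huang, ``Crosspoint complexity of sparse crossbar concentrators,'' \emph{IEEE Transactions on Information Theory}, 1996.
\bibitem{IWK} I. Issa, A. B. Wagner, and S. Kamath, ``An operational approach to information leakage,'' \emph{IEEE Transactions on Information Theory}, 2020.
\bibitem{Shamir} A. Shamir, ``How to share a secret,'' \emph{Communications of the ACM}, vol. 22, no. 11, pp. 612--613, 1979.
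\end{thebibliography}
\end{document}
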